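# Sharp Limits for Anytime-Valid Leaderboards on Large Benchmarks: Test Supermartingales Lose a Harmonic Sum of Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) leaderboard can certify that one model beats another by rerunning a fixed benchmark and multiplying evidence after each replicate. BB-EDGE (Gao et al., 2026) works this way. We determine how far it can be improved when the benchmark is large and replicates are few.

Consider $M$ independent, equally weighted blocks with bounded scores, zero margin, a fixed number $r$ of i.i.d. replicates, and a level $\alpha$ with $1\ll\log(1/\alpha)\ll M$. Let the score differences have average run-to-run variance at most $\sigma^2$ and mean square at most $u^2$, for fixed $0<\sigma<u\le1$. The minimax certifiable gap is asymptotically $\sigma\sqrt{2\log(1/\alpha)/(Mn)}$, and we find the effective number of replicates $n$ exactly. With $\kappa=\sigma^2/(u^2-\sigma^2)$, the best test supermartingale has
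$$n=r-\sum_{s=1}^r\frac1{\kappa+s},$$
whereas the best $e$-process has $n=r$ for every $r\ge2$. The best tuning of BB-EDGE has $n<\kappa r^2$. The optimal $e$-process is explicit, and it controls the anytime family-wise error rate (FWER) in finite samples under BB-EDGE's assumptions.

## 1 Introduction

LLM leaderboards order models by their scores on a fixed set of items. The scores change from run to run, so a claimed advantage needs an error guarantee that survives repeated inspection. Complete runs are expensive, and the useful regime has many items and few replicates.

Gao et al. (2026) give such a guarantee with BB-EDGE. On GSM8K they resolve 41 of 45 model pairs from two replicates of 1,319 items. Their evidence process is a test supermartingale, which places a new valid bet on each replicate. They show that stakes proportional to the block weights are necessary for nonpositive linear drift. This leaves open whether better predictions, nonlinear bets, or a different kind of process could certify smaller gaps.

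In this paper we answer that question, including the leading constant. The obstacle is the supermartingale property itself. A process with this property must remain valid if the item distributions are reset after each replicate in response to past scores. It therefore has to treat its remaining uncertainty about each item's mean as run-to-run noise. A bet on two fresh replicates can measure the noise directly.

Our contributions are the following. The efficiency statements are minimax, and assume equal weights, zero margin, fixed $(r,\sigma,u)$, and $1\ll\log(1/\alpha)\ll M$.

1. **A lower bound for every test supermartingale.** Betting on replicate $s$ by itself loses the fraction $1/(\kappa+s)$ of that replicate. As $\kappa\to0$, the total loss tends to the harmonic number $1+\frac12+\dots+\frac1r$. Two replicates are then worth half of one.
2. **A matching construction for every betting schedule.** This loss can be attained, and replicates in batches of two or more lose nothing.
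3. **An optimal replacement for BB-EDGE.** Two alternating batch bettors form an $e$-process that is fully efficient at every $r\ge2$. Its advantage over every tuning of BB-EDGE is unbounded as $\kappa\to0$.

## 2 Related Work

**Fixed-Benchmark Inference.** The closest work is Gao et al. (2026), whose model and weight-proportional stakes we use. Their null concerns a stratified mean, for which Spertus et al. (2024) develop sequential tests. Cheng et al. (2026) show that one run per task can force wide fixed-budget intervals, and that replication helps by measuring agreement within tasks. Many nuisance means with few observations each is the setting of Neyman and Scott (1948).

**Supermartingales and $e$-Processes.** Ramdas et al. (2022) show that test supermartingales remain valid when the data switch between null laws, a property called fork-convexity. They deduce that supermartingales in the data filtration are powerless for testing exchangeability, although $e$-processes are not. Gangrade et al. (2023) find the same for log-concavity. Our Lemma 2 is an instance of this idea. In our problem supermartingales do have power, and the new result is the exact size of their loss. Ram and Ramdas (2026) study optimal long-run growth rates, and Corenflos (2026) studies the price of anytime validity for log-optimal $e$-processes. We instead fix the horizon and let the number of blocks grow.

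**Tools.** The single-replicate factor is that of Waudby-Smith and Ramdas (2024). Maurer and Pontil (2009) give earlier bounds based on the sample variance. Betting on pairs appears in Saha and Ramdas (2024), and averaging staggered products appears in Henzi and Ziegel (2022). Our predictor is the credibility estimator of Bühlmann (1967). Proposition 2 is a weighted van Trees argument (Gill and Levit, 1995).

## 3 Statistical Framework

**Sequential Evaluation.** A benchmark has $M$ blocks with positive weights $w_m$ summing to one. Write $w_\star=\max_mw_m$. Each replicate scores $L$ models on all blocks, with scores in $[0,1]$. As in Gao et al. (2026), replicates are i.i.d., blocks are independent within a replicate, and design choices are fixed in advance. Any pilot runs count as replicates. Let $\mathcal F_s$ be generated by the first $s$ replicates.

Fix an ordered pair of models, and let $D_{m,s}\in[-1,1]$ be their score difference on block $m$ in replicate $s$. These variables are independent, and $D_{m,s}$ has law $P_m$ with mean $\nu_m$. The gap is $\Delta=\sum_mw_m\nu_m$. For a margin $\tau\in[0,1)$, we call $P=(P_1,\dots,P_M)$ *null* if $\Delta\le\tau$.

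**Evidence Processes.** A *schedule* is a set of integers $\mathcal T=\{0=t_0<t_1<\cdots\}$. Its *batches* are the sets $\{t_{j-1}+1,\dots,t_j\}$. A replicate is *isolated* if it forms a batch by itself.

Let $E_t$ be a nonnegative Borel function of the first $t$ replicates, with $E_0\le1$.

- $E$ is a *$\mathcal T$-supermartingale* if $(E_t)_{t\in\mathcal T}$ is a supermartingale for $(\mathcal F_t)_{t\in\mathcal T}$ under every null law.
- It is a *test supermartingale* if this holds for $\mathcal T=\{0,1,2,\dots\}$. BB-EDGE is one.
- It is an *$e$-process* if, under each null law, it is bounded above by a nonnegative supermartingale starting at most at one. That supermartingale may depend on the law.

A process *certifies by replicate $r$* if $E_t\ge1/\alpha$ at some time $t\le r$ at which it is defined. By Ville's inequality, this has null probability at most $\alpha$.

**Critical Gap.** Fix $0<\sigma<u\le1$. Let $\mathcal A(\delta)$ be the set of laws with
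$$
\Delta\ge\delta,\qquad \sum_mw_m\operatorname{Var}(D_{m,1})\le\sigma^2,\qquad \sum_mw_m\mathbb E D_{m,1}^2\le u^2 .
$$
Put $\kappa=\sigma^2/(u^2-\sigma^2)$. Small $\kappa$ allows the block means to vary much more than repeated runs of one block do.

For $\beta\in(0,1)$, the *critical gap* $\delta^*$ of a class of processes is the infimum of those $\delta>0$ for which some member certifies by replicate $r$ with probability at least $1-\beta$ under every $P\in\mathcal A(\delta)$.

## 4 Methodology

**Batch Factors.** For $0\le\lambda<1/2$, let
$$
\psi(\lambda)=\frac{-\log(1-2\lambda)-2\lambda}{4},\qquad\text{so that}\qquad \frac{\lambda^2}{2}\le\psi(\lambda)\le\frac{\lambda^2}{2(1-2\lambda)}. \tag{1}
$$
Let $\widehat D_{m,s}\in[-1,1]$ be an $\mathcal F_{s-1}$-measurable prediction. For a batch $B$, define
$$
W_{m,B}=\begin{cases}(D_{m,s}-\widehat D_{m,s})^2,& B=\{s\},\\[4pt] \dfrac1{|B|-1}\displaystyle\sum_{s,t\in B,\ s<t}(D_{m,s}-D_{m,t})^2,&|B|\ge2.\end{cases}
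$$
With $\lambda_m=\lambda w_m/w_\star$, set
$$
F_B(\lambda)=\exp\Big\{\sum_m\Big[\lambda_m\sum_{s\in B}(D_{m,s}-\tau)-\psi(\lambda_m)W_{m,B}\Big]\Big\}. \tag{2}
$$
In this notation, BB-EDGE is a finite mixture over $\lambda$ of $\prod_{s\le r}F_{\{s\}}(\lambda)$. Our $\lambda$ is half of its stake because we work on $[-1,1]$.

**Stakes and Predictions.** Early predictions are poor, so early isolated replicates should get smaller stakes. Take
$$
\widehat D_{m,s}=\frac{\sum_{t<s}D_{m,t}}{\kappa+s-1},\qquad
c_s=\begin{cases}1-\dfrac1{\kappa+s},&s\text{ isolated},\\[4pt]1,&\text{otherwise}.\end{cases} \tag{3}
$$
Write $c_B$ for the common value of $c_s$ on $B$. For $t\in\mathcal T$, let $E_t^{\mathcal T}(\lambda,\kappa)$ be the product of $F_B(c_B\lambda)$ over the batches completed by time $t$. To avoid tuning, put $\rho_i=1/(i(i+1))$ and
$$
E_t^{\mathcal T}=\sum_{i,j\ge1}\ \sum_{1\le k<\sqrt M/2}\rho_i\rho_j\rho_k\,E_t^{\mathcal T}\big(k/\sqrt M,\ i/j\big). \tag{4}
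$$
If no replicate is isolated, the second argument plays no role and (4) reduces to a finite sum.

**The Alternating $e$-Process.** Let $\mathcal T_{\rm ev}=\{0,2,4,\dots\}$ and $\mathcal T_{\rm odd}=\{0,3,5,\dots\}$. Neither schedule has an isolated replicate. Set $E_0^{\rm alt}=E_1^{\rm alt}=0$, and for $r\ge2$ set
$$
E_r^{\rm alt}=\begin{cases}\frac12E_r^{\mathcal T_{\rm ev}},&r\text{ even},\\[2pt] \frac12E_r^{\mathcal T_{\rm odd}},&r\text{ odd}.\end{cases} \tag{5}
$$
To obtain a leaderboard, compute (5) for every ordered pair and apply direct $e$-Holm (Hartog and Lei, 2025), as BB-EDGE does.

## 5 Theoretical Analysis

We begin with validity, which holds for all weights, margins and sample sizes. All proofs are in Appendix A.

**Proposition 1.** *In the model of Section 3:*

1. *$E^{\mathcal T}$ is a $\mathcal T$-supermartingale, and $E^{\rm alt}$ is an $e$-process.*
2. *Direct $e$-Holm applied to (5) ever certifies a false edge with probability at most $\alpha$.*
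3. *If $\mathcal T$ has no isolated replicate and $r\in\mathcal T$, then under every law*
$$
\mathbb E\log E_r^{\mathcal T}(\lambda,\kappa)-\mathbb E\log\prod_{s\le r}F_{\{s\}}(\lambda)=\sum_m\sum_{s\le r}\psi(\lambda_m)\,\mathbb E(\widehat D_{m,s}-\nu_m)^2,
$$
*whatever predictions the second product uses.*

Thus, at each stake, batching earns the expected log-evidence that BB-EDGE would earn if it knew every block mean.

The remaining results use the following restriction.

**Assumption 1.** The weights are $w_m=1/M$ and the margin is $\tau=0$.

**Theorem 1.** *Suppose Assumption 1 holds, and write $\ell=\log(1/\alpha)$. There are $c_0,C_0>0$, depending only on $(\sigma,u,r,\beta)$, such that whenever $1\le\ell\le c_0M$,*
$$
\left|\delta^*-\sigma\sqrt{\frac{2\ell}{Mn}}\right|\le C_0\left(\frac1{\sqrt M}+\frac\ell M\right), \tag{6}
$$
*where $n$ depends on the class as follows.*

| Class | Effective replicates $n$ |
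|---|---|
| (a) BB-EDGE, with any grid, mixture weights and predictions | $r^2\big/\big(r+\sum_{s=1}^r\frac1{\kappa+s-1}\big)$ |
| (b) All test supermartingales | $r-\sum_{s=1}^r\frac1{\kappa+s}$ |
| (c) All $\mathcal T$-supermartingales, with $r\in\mathcal T$ | $r-\sum_{s\le r,\ s\text{ isolated}}\frac1{\kappa+s}$ |
| (d) All $e$-processes, with $r\ge2$ | $r$ |

*The upper bounds in (b) and (c) are attained by (4), and that in (d) by (5). These processes do not depend on $(\sigma,u,r,\alpha,\beta)$.*

**Remark.** Direct $e$-Holm certifies every direction with evidence at least $L(L-1)/\alpha$, and none with evidence below $1/\alpha$. For fixed $L$, Theorem 1 therefore also describes the edges of the leaderboard, with constants that depend on $L$.

The leading term of (6) does not involve $\beta$, so the threshold is sharp.

**Corollary 1.** *In the setting of Theorem 1, let $\ell\to\infty$ and $\ell/M\to0$. Put $\delta=\sigma\sqrt{2\ell/(Mx)}$ for a fixed $x>0$. In each class, the best worst-case probability over $\mathcal A(\delta)$ of certifying by replicate $r$ tends to one if $n>x$, and to zero if $n<x$.*

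The lower bounds in (b)–(d) follow from a bound for an arbitrary population of blocks. Let $G$ be a distribution over laws on $[-1,1]$. Draw $P_1,\dots,P_M$ independently from $G$, run the resulting benchmark, and call the joint law $Q$. Put $\delta_G=\mathbb E_Q\nu_1$ and $\sigma_G^2=\mathbb E_Q\operatorname{Var}(D_{1,1}\mid P_1)$. Define
$$
v_s=\begin{cases}\mathbb E_Q\operatorname{Var}_Q(D_{1,s}\mid D_{1,1},\dots,D_{1,s-1}),&s\text{ isolated},\\ \sigma_G^2,&\text{otherwise},\end{cases}
\qquad I=\sum_{s\le r}\frac1{v_s}.
$$

**Theorem 2.** *Suppose Assumption 1 holds, $r\in\mathcal T$, $\delta_G\ge0$ and $\sigma_G>0$. For $\eta\in(0,1)$, put*
$$\gamma=\delta_G+(\eta M)^{-1/2},\qquad z=\gamma\sqrt{MI},\qquad \varepsilon=\gamma I.$$
*If $\varepsilon\le1/4$ and*
$$
\log\frac1\alpha>\frac{z^2}{2(1-2\varepsilon)}+2z\sqrt{\frac r\eta}+(r+1)\log\frac1\eta, \tag{7}
$$
*then every $\mathcal T$-supermartingale certifies by replicate $r$ with $Q$-probability at most $(2r+2)\eta$.*

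The process may be designed with knowledge of $G$, and it need not factorize over blocks. The quantity $\sigma_G^2I$ plays the role of $n$. For two-valued scores, it falls short of $r$ by at least a harmonic sum for every smooth population.

**Proposition 2.** *Under $G$, let a block take the values $u$ and $-u$ with probabilities $p$ and $1-p$, where $p$ has a positive density $f$ on $(0,1)$. Put $h(p)=p(1-p)$. Suppose $hf$ is absolutely continuous on $[0,1]$, vanishes at both endpoints, and satisfies $J=\int((hf)')^2/f<\infty$. With $\kappa_f=J/\mathbb Eh(p)$, every isolated $s$ satisfies*
$$
\frac{\sigma_G^2}{v_s}\le1-\frac1{\kappa_f+s}.
$$
*For the $\operatorname{Beta}(a,b)$ density, $\kappa_f=a+b$.*

The harmonic loss also has a meaning that does not refer to any type of procedure. Call a law of the whole score array a *conditional null* if, for each $s$ and given $\mathcal F_{s-1}$, the blocks of replicate $s$ are independent and their conditional means average at most zero. BB-EDGE remains valid under these laws.

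**Corollary 2.** *In the setting of Theorem 1, consider all nonrandomized sequential tests with level $\alpha$ under every conditional null. Their critical gap satisfies (6) with $n$ as in (b).*

For $r\ge2$, the assumption of i.i.d. replicates is therefore worth exactly $\sum_{s\le r}1/(\kappa+s)$ effective replicates.

## 6 Numerical Illustration

The table evaluates the formulas of Theorem 1. It reports no simulations.

| Class | $\kappa$ | $r=2$ | $r=3$ | $r=5$ | $r=20$ |
|---|---|---|---|---|---|
| Best BB-EDGE | $1$ | 1.14 | 1.86 | 3.43 | 16.95 |
| Best test supermartingale | $1$ | 1.17 | 1.92 | 3.55 | 17.35 |
| Best BB-EDGE | $0.1$ | 0.31 | 0.63 | 1.47 | 11.98 |
| Best test supermartingale | $0.1$ | 0.61 | 1.29 | 2.85 | 16.55 |
| Best BB-EDGE | $\to0$ | 0 | 0 | 0 | 0 |
| Best test supermartingale | $\to0$ | 0.50 | 1.17 | 2.72 | 16.40 |
| Alternating $e$-process | any | 2 | 3 | 5 | 20 |

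At $\kappa=1$, a well-tuned BB-EDGE is close to the best test supermartingale. Most of the available improvement requires leaving that class.

For an example in terms of evaluation cost, take $\kappa=0.05$ and $x=1.99$ in Corollary 1. The alternating process needs two replicates, the best test supermartingale needs five, and the best BB-EDGE needs eight.

## 7 Conclusion

In the regime of Theorem 1, each isolated replicate $s$ costs $1/(\kappa+s)$ effective replicates, and no choice of bets avoids this cost. Two alternating batch bettors remove it. The resulting leaderboard can still be inspected after every replicate and keeps its finite-sample FWER guarantee.

**Limitation.** The optimality results are minimax and assume equal weights and zero margin. Their constants depend on $(\sigma,u,r,\beta)$ and are not optimized, so they do not measure the gain at a particular $M$ and $\alpha$. Outside information about the block means could reduce the loss. The alternating process makes no claim after a single replicate.

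## Appendix A: Proofs

### A.1 The batch inequality

We use two known inequalities. First, if $X\in[-1,1]$ has mean $\nu$, $\hat x\in[-1,1]$ is constant, and $0\le\lambda<1/2$, then
$$
\mathbb E\exp\{\lambda(X-\nu)-\psi(\lambda)(X-\hat x)^2\}\le1. \tag{8}
$$
This is the inequality of Waudby-Smith and Ramdas (2024), stated as Lemma 1 of Gao et al. (2026) and rescaled.

Second, if $X_1,\dots,X_b$ are independent, $b\ge2$, and $f_{st}\ge0$, then the generalized Hölder inequality of Finner (1992) gives
$$
\mathbb E\prod_{s<t}f_{st}(X_s,X_t)^{1/(b-1)}\le\prod_{s<t}\big(\mathbb Ef_{st}(X_s,X_t)\big)^{1/(b-1)}. \tag{9}
$$

**Lemma 1.** *Let $X_1,\dots,X_b\in[-1,1]$ be i.i.d. with mean $\nu$, where $b\ge2$. For $0\le\lambda<1/2$,*
$$
\mathbb E\exp\Big\{\lambda\sum_s(X_s-\nu)-\frac{\psi(\lambda)}{b-1}\sum_{s<t}(X_s-X_t)^2\Big\}\le1.
$$

*Proof.* Define $g(x)=1+x$ for $x\le0$, and $g(x)=(e^{2x}-1)/(2x)=\int_0^1e^{2xt}\,dt$ for $x>0$. This function is convex and continuously differentiable. We claim that
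$$
e^{2x}(1-x+y)\le1+xg(y)+yg(x)\qquad\text{whenever }y\le x\le y+1. \tag{10}
$$

If $x\ge0$, the right side minus the left side is convex in $y$. At $y=x$ its value is $1+2xg(x)-e^{2x}=0$, and its derivative is $xg'(x)+g(x)-e^{2x}=0$. It is therefore nonnegative.

If $x<0$, put $d=x-y\in[0,1]$. The right side equals $(1-d)(1+2x)+2x^2$. The left side is $(1-d)e^{2x}\le(1-d)(1+2x+2x^2)$. This proves (10).

Now let $b=2$. Put $x=\lambda(X_1-\nu)$, $y=\lambda(X_2-\nu)$ and $d=|x-y|\le2\lambda$. Comparing power series gives $-\log(1-d)-d\le\psi(\lambda)(X_1-X_2)^2$. Hence
$$
e^{x+y-\psi(\lambda)(X_1-X_2)^2}\le e^{2\max(x,y)}(1-d)\le1+xg(y)+yg(x).
$$
The last expression has mean one because $x$ and $y$ are independent and centered. For $b>2$, apply (9) with $f_{st}$ equal to the two-variable exponential just bounded. ∎

### A.2 Proof of Proposition 1

Let $B$ be a batch that starts after time $t$. Given $\mathcal F_t$, the blocks are independent. Applying (8) or Lemma 1 to each block gives
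$$
\mathbb E[F_B(\lambda)\mid\mathcal F_t]\le\exp\Big\{|B|\sum_m\lambda_m(\nu_m-\tau)\Big\}=\exp\Big\{\frac{|B|\lambda(\Delta-\tau)}{w_\star}\Big\}.
$$
This is at most one under the null. Products of these factors, and their mixture (4), are therefore $\mathcal T$-supermartingales.

Fix a null law. Let $t^+$ be the first element of $\mathcal T$ that is at least $t$, and put $N_t^{\mathcal T}=\mathbb E[E_{t^+}^{\mathcal T}\mid\mathcal F_t]$. The step from $t$ to $t+1$ is a martingale step if $t\notin\mathcal T$, and a supermartingale step otherwise. So $N=(N^{\mathcal T_{\rm ev}}+N^{\mathcal T_{\rm odd}})/2$ is a nonnegative supermartingale with $N_0\le1$ and $E^{\rm alt}\le N$. This proves part 1.

If direct $e$-Holm rejects a true null, then the average evidence over all true nulls is at least $1/\alpha$. This implication is deterministic (Hartog and Lei, 2025; see also the proof of Theorem 1 in Gao et al., 2026). That average is bounded by the average of the corresponding processes $N$, which are supermartingales in the same filtration. Ville's inequality proves part 2.

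For part 3, the linear terms of the two logarithms agree. A batch with $|B|\ge2$ has $\mathbb EW_{m,B}=|B|\operatorname{Var}(D_{m,1})$, whereas
$$\mathbb EW_{m,\{s\}}=\operatorname{Var}(D_{m,1})+\mathbb E(\widehat D_{m,s}-\nu_m)^2.$$
Subtracting gives the identity. ∎

### A.3 Proof of Theorem 2

In all lower bounds, the two models score $(1+D_{m,s})/2$ and $(1-D_{m,s})/2$ on every item of block $m$, and any other models score zero. Evidence processes are then functions of the array $D$.

**Lemma 2.** *Let $\tau=0$, let $E$ be a $\mathcal T$-supermartingale, and let $t<t'$ be consecutive elements of $\mathcal T$. For every history $x\in[-1,1]^{M\times t}$ and every null law $P$,*
$$
\int E_{t'}(x,y)\,P^{\otimes(t'-t)}(dy)\le E_t(x),
$$
*where $P^{\otimes b}$ is the law of $b$ replicates under $P$.*

*Proof.* The case $t=0$ is the definition. Otherwise, let $U_m$ be uniform on the finite set $\{\pm x_{m,s}:s\le t\}$, so that $U_m$ has mean zero. For $0<\zeta<1$, the laws $(1-\zeta)P_m+\zeta U_m$ form a null law under which $x$ has positive probability. The supermartingale inequality therefore holds at $x$. Since $E_{t'}\ge0$,
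$$
E_t(x)\ge(1-\zeta)^{M(t'-t)}\int E_{t'}(x,y)\,P^{\otimes(t'-t)}(dy).
$$
Let $\zeta\downarrow0$. ∎

*Proof of Theorem 2.* Stop $E$ when it first reaches $1/\alpha$. The stopped process is still a $\mathcal T$-supermartingale, so it suffices to bound $Q(E_r\ge1/\alpha)$.

**Step 1: A nearby null for each batch.** Fix a batch $B=\{t+1,\dots,t'\}$ with $t'\le r$. Let $\mathcal G_B=\mathcal F_t$ if $|B|=1$, and let $\mathcal G_B=\mathcal F_t\vee\sigma(P_1,\dots,P_M)$ otherwise.

Under $Q$ and given $\mathcal G_B$, the entries of the batch are independent, and those of block $m$ share a law $q_m$. If $|B|=1$, this is the predictive law given the past of block $m$. Otherwise it is $P_m$. Let $\mu_m$ and $V_m$ be its mean and variance. The pairs $(\mu_m,V_m)$ are i.i.d. over $m$, with means $\delta_G$ and $v_s$ for $s\in B$.

For $s\in B$, put $\theta_s=\gamma/v_s$ and $\xi_{m,s}=D_{m,s}-\mu_m$. Note that $\theta_s$ is constant on $B$ and that $\theta_s\le\varepsilon\le1/4$. Therefore
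$$
q_m'(dy)=\{1-\theta_s(y-\mu_m)\}\,q_m(dy)
$$
is a probability law on $[-1,1]$, with mean $\mu_m-\theta_sV_m$.

Let $A_B\in\mathcal G_B$ be the event that $(q_1',\dots,q_M')$ is null. The means of the $q'_m$ are i.i.d., lie in $[-1,1]$, and have expectation $\delta_G-\gamma=-(\eta M)^{-1/2}$. Chebyshev's inequality gives
$$
Q(A_B^c)\le\eta. \tag{11}
$$

**Step 2: Change of measure.** Define
$$
\widetilde R_B=\mathbf 1_{A_B}\prod_m\prod_{s\in B}(1-\theta_s\xi_{m,s}),\qquad R_B=\mathbb E_Q[\widetilde R_B\mid\mathcal F_{t'}].
$$
On $A_B$, multiplying by $\widetilde R_B$ changes the conditional law of the batch to that of a null law. Lemma 2 gives $\mathbb E_Q[E_{t'}\widetilde R_B\mid\mathcal G_B]\le E_t$. By the tower property, $\mathbb E_Q[E_{t'}R_B\mid\mathcal F_t]\le E_t$. Each $R_B$ is measurable at the end of its batch, so iterating gives
$$
\mathbb E_Q\Big[E_r\prod_BR_B\Big]\le1. \tag{12}
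$$
The conditional Markov inequality also gives
$$
Q(R_B<\eta\widetilde R_B)\le\eta. \tag{13}
$$

**Step 3: Size of the likelihood ratio.** The variables $\Lambda_m=-\sum_{s\le r}\log(1-\theta_s\xi_{m,s})$ are i.i.d. over $m$. We have $\mathbb E_Q\xi_{m,s}=0$, $\mathbb E_Q\xi_{m,s}^2=v_s$ and $|\theta_s\xi_{m,s}|\le2\varepsilon$. For $|y|\le2\varepsilon\le1/2$,
$$
-\log(1-y)\le y+\frac{y^2}{2(1-2\varepsilon)},\qquad|\log(1-y)|\le2|y|.
$$
Since $\sum_s\theta_s^2v_s=\gamma^2I$, it follows that
$$\mathbb E_Q\Lambda_m\le\frac{\gamma^2I}{2(1-2\varepsilon)},\qquad \mathbb E_Q\Lambda_m^2\le4r\gamma^2I.$$
By Chebyshev's inequality, with probability at least $1-\eta$,
$$
\sum_m\Lambda_m\le\frac{z^2}{2(1-2\varepsilon)}+2z\sqrt{\frac r\eta}. \tag{14}
$$

**Step 4: Conclusion.** By (12), $E_r\prod_BR_B\le1/\eta$ with probability at least $1-\eta$. Combine this with (14), and with (11) and (13) for each of the at most $r$ batches. Outside an event of probability $(2r+2)\eta$, inequality (14) holds and
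$$
E_r\le\eta^{-(r+1)}\exp\Big(\sum_m\Lambda_m\Big).
$$
By (7), the right side is then less than $1/\alpha$. ∎

### A.4 Proof of Proposition 2

Let $y$ denote the first $k=s-1$ outcomes of a block. Let $\mathsf L_p(y)$ be their likelihood, and let $\hat p(y)=\mathbb E[p\mid y]$. Integration by parts gives
$$
\sum_y\int_0^1(\hat p(y)-p)\,\partial_p\{h(p)f(p)\mathsf L_p(y)\}\,dp=\mathbb Eh(p).
$$
The left side equals $\mathbb E[(\hat p-p)Z]$, where $Z=(hf)'/f+h\,\partial_p\log\mathsf L_p$.

Given $p$, the score $\partial_p\log\mathsf L_p$ has mean zero and variance $k/h(p)$. Hence $\mathbb EZ^2=J+k\,\mathbb Eh$. By Cauchy–Schwarz,
$$
\mathbb E(\hat p-p)^2\ge\frac{\mathbb Eh}{\kappa_f+k}.
$$
Since $\sigma_G^2=4u^2\mathbb Eh$, the law of total variance gives
$$
v_s=\sigma_G^2+4u^2\mathbb E(\hat p-p)^2\ge\sigma_G^2\Big(1+\frac1{\kappa_f+s-1}\Big).
$$
This is the stated bound.

For the $\operatorname{Beta}(a,b)$ density, $hf\propto p^a(1-p)^b$ and $(hf)'/f=a-(a+b)p$. Thus $J=(a+b)^2\operatorname{Var}(p)=(a+b)\mathbb Eh$. ∎

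### A.5 Proof of Theorem 1

Implicit constants depend only on $(\sigma,u,r,\beta)$. Write
$$\delta_0=\sigma\sqrt{2\ell/(Mn)},\qquad \varrho=M^{-1/2}+\ell/M.$$
Since $1\le\ell\le c_0M$, we have $\varrho=O(\sqrt{\ell/M})$. We take $c_0$ small enough for each step below. Case (b) is a special case of (c).

**Upper bounds.** Let $P\in\mathcal A(\delta)$. For an isolated $s$, put $d=\kappa+s-1$. The predictor in (3) satisfies
$$
\mathbb E(D_{m,s}-\widehat D_{m,s})^2=\Big(1+\frac{s-1-\kappa^2}{d^2}\Big)\operatorname{Var}(D_{m,1})+\frac{\kappa^2}{d^2}\,\mathbb ED_{m,1}^2 .
$$
Both coefficients are nonnegative, and $u^2=\sigma^2(1+1/\kappa)$. The average over $m$ is therefore at most $\sigma^2(1+1/d)=\sigma^2/c_s$. Together with the formula for larger batches in A.2, this gives
$$
\frac1M\sum_m\mathbb EW_{m,B}\le\frac{|B|\sigma^2}{c_B}\qquad\text{for every batch }B. \tag{15}
$$

Place the stake $a_s\lambda$ on replicate $s$, with $0<\lambda\le1/4$. In case (c), take $a_s=c_s$. In case (a), take the constant $a_s=r/\sum_{t\le r}c_t^{-1}$, which gives a BB-EDGE process with a single stake. In both cases $0<a_s\le1$ and
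$$\sum_{s\le r}a_s=\sum_{s\le r}\frac{a_s^2}{c_s}=n.$$

By (1) and (15), the log-evidence at time $r$ has mean at least
$$M\lambda n\Big(\delta-\frac{\lambda\sigma^2}{2(1-2\lambda)}\Big).$$
It is a sum of $M$ independent terms, each at most $r(\lambda+4\psi(\lambda))\le2r\lambda$ in absolute value. By Chebyshev's inequality, it reaches a level $\ell'$ with probability at least $1-\beta$ whenever
$$
\delta\ge\frac{\ell'}{M\lambda n}+\frac{\lambda\sigma^2}{2(1-2\lambda)}+\frac{2r}{n\sqrt{\beta M}}. \tag{16}
$$
Take $\lambda=k/\sqrt M$ with $k=\lceil\sqrt{2\ell/(n\sigma^2)}\rceil$. For any $\ell'=\ell+O(\sqrt\ell)$, the right side of (16) is at most $\delta_0+O(\varrho)$. This proves the upper bounds in (a)–(c).

To see that the mixture (4) attains the same bound, choose $j=\lceil\sqrt\ell\rceil$ and $i=\lceil\kappa j\rceil$. Put $\tilde\kappa=i/j$ and $\tilde\sigma^2=u^2\tilde\kappa/(1+\tilde\kappa)$. Since $\tilde\sigma\ge\sigma$, the argument above applies with $(\tilde\sigma,\tilde\kappa)$ in place of $(\sigma,\kappa)$. Since $0\le\tilde\kappa-\kappa\le\ell^{-1/2}$, this changes $\delta_0$ by $O(M^{-1/2})$. The weight of the chosen component adds $\log\{1/(\rho_i\rho_j\rho_k)\}=O(\sqrt\ell)$ to the level that it must reach, which (16) allows.

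For (d), apply this result to whichever of $\mathcal T_{\rm ev}$ and $\mathcal T_{\rm odd}$ contains $r$. The factor $1/2$ in (5) adds $\log2$ to the level.

**The hard population.** Suppose that $0<\delta\le\delta_0$ and that a process certifies with probability at least $1-\beta$ throughout $\mathcal A(\delta)$. We show that $\delta\ge\delta_0-O(\varrho)$.

Fix $\eta=(1-\beta)/(2r+5)$, and set
$$
\delta'=\delta+(\eta M)^{-1/2},\qquad\sigma'^2=\sigma^2-(\eta M)^{-1/2},\qquad\kappa'=\frac{\sigma'^2}{u^2-\delta'^2-\sigma'^2}=\kappa+O(\varrho).
$$
Let $G$ be the population of Proposition 2 with
$$p\sim\operatorname{Beta}\big(\kappa'\bar p,\ \kappa'(1-\bar p)\big),\qquad \bar p=\frac{1+\delta'/u}{2}.$$
Then $\delta_G=\delta'$ and $\sigma_G^2=(u^2-\delta'^2)\kappa'/(1+\kappa')=\sigma'^2$.

Every block has mean square exactly $u^2$. Apply Chebyshev's inequality to the average of the block means and to the average of the block variances. It shows that the drawn benchmark lies in $\mathcal A(\delta)$ with probability at least $1-2\eta$. Hence
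$$
Q(\text{certify by replicate }r)\ge1-\beta-2\eta>(2r+2)\eta. \tag{17}
$$
Proposition 2 and the definition of $v_s$ give
$$
\frac1{v_s}\le\frac{c_s}{\sigma^2}\,(1+O(\varrho))\qquad\text{for all }s\le r. \tag{18}
$$

**Lower bounds in (b) and (c).** By (18), $I\le(n/\sigma^2)(1+O(\varrho))$. In Theorem 2 we have $\gamma=\delta+2(\eta M)^{-1/2}$, so $\varepsilon=O(\sqrt{\ell/M})\le1/4$. In view of (17), inequality (7) must fail. Completing the square gives $\sqrt{2\ell}\le z/\sqrt{1-2\varepsilon}+O(1)$, and therefore
$$
\sqrt{2\ell}\le\frac{\delta\sqrt{Mn}}{\sigma}\Big(1+O\big(\sqrt{\ell/M}\big)\Big)+O(1). \tag{19}
$$
Since $\delta\le\delta_0$, this rearranges to $\delta\ge\delta_0-O(\varrho)$.

**Lower bound in (d).** Let $E$ be an $e$-process. Set $E_0'=1$ and $E_r'=\alpha^{-1}\mathbf 1\{\max_{s\le r}E_s\ge1/\alpha\}$, and keep $E'$ constant afterwards. By Ville's inequality, $E'$ is a supermartingale for the schedule $\{0,r,2r,\dots\}$ under every null law. It certifies by replicate $r$ exactly when $E$ does. For $r\ge2$ this schedule has no isolated replicate, so (c) applies with $n=r$.

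**Lower bound in (a).** Put
$$S_s=\sum_{t\le s}\sum_mD_{m,t},\qquad T_s=\sum_{t\le s}\sum_m(D_{m,t}-\widehat D_{m,t})^2.$$
Since $\psi(\lambda)\ge\lambda^2/2$, every BB-EDGE mixture satisfies $\log E_s\le(S_s)_+^2/(2T_s)$ when $T_s>0$.

Let $\mu_{m,t}=\mathbb E_Q[D_{m,t}\mid\mathcal F_{t-1}]$ and $\xi_{m,t}=D_{m,t}-\mu_{m,t}$. Then
$$
T_s\ge\sum_{t\le s}\sum_m\xi_{m,t}^2+2\sum_{t\le s}\sum_m\xi_{m,t}(\mu_{m,t}-\widehat D_{m,t}).
$$
The first sum has mean $M\sum_{t\le s}v_t$. Both it and $S_s$ are sums of bounded contributions that are independent across blocks. The terms of the second sum are bounded, centered and uncorrelated, because the $\xi_{m,t}$ are independent and centered given $\mathcal F_{t-1}$. All three sums therefore have variance $O(M)$.

With $Q$-probability at least $1-\eta$, simultaneously for all $s\le r$,
$$
S_s\le sM\delta+O(\sqrt M),\qquad T_s\ge M\sum_{t\le s}v_t-O(\sqrt M).
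$$
By (17), some outcome satisfies these bounds and also has $2\ell\le(S_s)_+^2/T_s$ for some $s\le r$. Since $c_t$ increases with $t$, the quantity $s^2/\sum_{t\le s}c_t^{-1}$ increases with $s$, and it equals $n$ at $s=r$. Combining these facts with (18) gives (19) again. ∎

### A.6 Proof of Corollary 1

For each fixed $\beta$, (6) gives $\delta^*/\delta\to\sqrt{x/n}$. If $n>x$, the best worst-case probability is eventually at least $1-\beta$. If $n<x$, it is eventually at most $1-\beta$. Both statements hold for every $\beta\in(0,1)$. ∎

### A.7 Proof of Corollary 2

Take $\mathcal T=\{0,1,2,\dots\}$. Applying (8) conditionally shows that (4) is a supermartingale under every conditional null. This gives the upper bound.

For the lower bound, use the notation of A.3. Every batch is now a singleton, so $R_B=\widetilde R_B$. Define a law $P^*$ recursively: draw replicate $s$ from $\bigotimes_mq'_m$ on $A_{\{s\}}$, and set all its entries to zero otherwise. Then $P^*$ is a conditional null, and $P^*\ge(\prod_BR_B)\,Q$ as measures on $\mathcal F_r$.

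A test with level $\alpha$ under $P^*$ therefore satisfies (12) with $E_r=\alpha^{-1}\mathbf 1\{\text{reject by replicate }r\}$. The rest of the proof of Theorem 2 uses no other property of $E_r$, so the lower bound in (b) applies. ∎
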